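# The Price of Inconsistency: A Small-Noise Law for EKFs with a Drifting Unobservable Frame

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the sensors of a vehicle cannot see the global frame, an Extended Kalman Filter (EKF) may become overconfident, depending on the error variable it is built on. Existing theory describes this through the linearized model. In this paper we determine the actual estimation error. We consider systems invariant under a free and proper Lie group action, with Gaussian noises of size $\varepsilon\to0$, over $T/\varepsilon$ steps along a bounded route. The system modulo its symmetry is assumed detectable and stabilizable, which excludes static maps with several landmarks. For every smooth error and retraction, provided the Kalman corrections stay polynomially smaller than $\sqrt\varepsilon$, the true, mean reported and optimal covariances of the frame satisfy $V+P=2P^*$ in the limit, while the innovations become indistinguishable from white noise. We prove the proviso, and compute $P$, whenever $P^*$ stays below a threshold. We do the same for every $T$ for the standard EKF on nondegenerate periodic routes, if heading is the only unobservable rotation and its initial variance is below a threshold. There the reported heading variance saturates, and the true one eventually grows at twice the optimal rate. With a weak compass the steady-state law becomes $VP=(P^*)^2$. Finally, on a connected state space, the compatibility condition of Brossard, Barrau and Bonnabel is necessary and sufficient for an error to give a statistically consistent frame estimate on all such systems.

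## 1 Introduction

Vehicles that navigate with relative sensors only cannot observe the position and orientation of the global frame. The EKF nevertheless acquires information about this frame, and returns a covariance that is too small [2, 3, 4]. Brossard, Barrau and Bonnabel [1] traced the problem to the choice of the error variable. They called an error compatible with the symmetry group if it maps the directions of the group to a fixed subspace. They proved that the linearized model of the corresponding EKF then gains no information along those directions.

This is a statement about the matrices that the filter computes, and it leaves open the statistical questions behind it. Does a compatible error make the reported covariance equal to the true one? Is compatibility needed? How much accuracy is lost without it?

We answer these questions for small noise, when the frame drifts and the rest of the state is tracked by a stable filter. With noises of size $\varepsilon$, inconsistency develops over about $1/\varepsilon$ steps. On this scale, let $V$ be the true second moment of the frame error, $P$ the mean reported covariance, and $P^*$ the covariance of the exact Bayesian filter. Theorem 1 shows that

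$$V+P=2P^*$$

for **every** EKF whose corrections remain polynomially smaller than $\sqrt\varepsilon$, whatever the group, the error and the retraction. Thus the variance that such a filter wrongly removes from its covariance is added to its true error. The loss is at most 3 dB, and no whiteness test on the innovations reveals it. The condition on the corrections says that their squares are small compared with the sensor noise. Theorem 2 and Proposition 2 give cases where it holds, and determine $P$ and $V$ separately.

### 1.1 Links with Previous Literature

The observability analysis of inconsistency was developed for SLAM [4], cooperative localization [5] and visual-inertial odometry [6]. The remedy by a change of error was proposed in [7] and generalized in [1]. Necessary and sufficient conditions for the *linearized model* to keep the right unobservable subspace are given in [8, 9], see also [10]. These works also observe that a change of error amounts to a correction of the covariance after each update, a fact that we use. They do not give the law of the true error.

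Small-noise efficiency of the EKF goes back to Picard [11], see also [12]. Those results give conditions under which the EKF is accurate, whereas here it differs from the optimal filter at leading order. Linear growth of the covariance in cooperative localization is analyzed in [13]. Our factor two is akin to the familiar one between the squared errors of a posterior sample and of the posterior mean [14]. The tools are classical: conditionally Gaussian filtering [15], change of measure, and martingale limit theory [16]. To our knowledge, the law itself and the limit equations are new.

### 1.2 Paper's Organization

Section 2 develops the general theory. Section 3 solves the limit equations for the standard EKF in navigation, with one or several robots. The Appendix proves the reduction (Proposition 1) on which the theorems rest.

## 2 General Theory

Let a Lie group $G$ of dimension $r$ act smoothly, freely and properly, by maps $\phi_g$, on a manifold $\mathcal X$ of dimension $r+d$, with $d\ge1$. Consider the system

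$$x_{n+1}=f(x_n,u_n,\varepsilon w_n),\qquad y_n=h(x_n)+\varepsilon v_n,\qquad y'_n=h'(x_n)+v'_n. \tag{1}$$

The maps are smooth, the noises are independent standard Gaussian vectors, and the input $u_n$ is a function of the data up to time $n$. We assume invariance:

$$f(\phi_g(x),u,w)=\phi_g(f(x,u,w)),\qquad h(\phi_g(x))=h(x).$$

The map $h'$ need not be invariant. It models an optional weak absolute sensor, such as a poor compass. The main case is $h'=0$.

We fix $T>0$ and let $\varepsilon\to0$. All estimates are uniform in $n\le T/\varepsilon$. We write "w.h.p." for "with probability tending to one", $o_P(1)$ for a term whose maximum over $n$ tends to zero in probability, and $\tilde O$ for a bound up to a power of $\log(1/\varepsilon)$. The letter $c$ denotes constants. For matrices $A_n$ we put $A_{n,k}=A_{n-1}\cdots A_k$, and call the sequence *stable* if $|A_{n,k}|\le ce^{-(n-k)/c}$.

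### 2.1 EKFs Based on an Arbitrary Error

An *error* is a smooth map $\eta(x,\hat x)\in\mathbb R^{r+d}$, defined near the diagonal, such that $\eta(x,x)=0$ and $E(x):=\partial_1\eta(x,x)$ is invertible. A *retraction* is a smooth map $\psi$ with $\psi(x,0)=x$ and $\partial_2\psi(x,0)=E(x)^{-1}$.

The associated EKF [1, Algorithm 1] linearizes (1) at its latest estimate, with errors measured by $\eta$. From the prediction $\hat x_n$ and the data $(y_n,y'_n)$, the Kalman equations give a correction $e_n^+$. The filter then sets $\hat x_n^+=\psi(\hat x_n,e_n^+)$ and $\hat x_{n+1}=f(\hat x_n^+,u_n,0)$.

**Definition 1** ([1]). The error is *compatible* if the image under $E(x)$ of the tangent space to the orbit of $x$ does not depend on $x$.

**Definition 2.** The EKF is *regular* if, for some $b>0$, w.h.p. $|e_n^+|\le\varepsilon^{1/2+b}$ for all $n\le T/\varepsilon$.

### 2.2 Frame, Shape and Assumptions

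A *route* is a noise-free solution $(\bar x_n,\bar u_n)_{n\ge0}$ of (1) contained in a compact set. Near $\bar x_n$ we write $x=\phi_g(\sigma_n(z))$, where $z\in\mathbb R^d$ and $\sigma_n$ is a slice through $\bar x_n$ transverse to the orbit. We call $g$ the *frame* and $z$ the *shape*. By compactness, these charts can be chosen with derivative bounds uniform in $n$. By invariance, $h$ depends on $z$ only, and $f$ reads

$$(g,z)\mapsto\big(g\,f^G_n(z,u,w),\ f^Z_n(z,u,w)\big).$$

Whatever error the filter uses, we measure its performance by

$$g_n\hat g_n^{-1}=\exp(\varepsilon\alpha_n),\qquad z_n-\hat z_n=\varepsilon\xi_n,\qquad a_n=\sqrt\varepsilon\,\alpha_n .$$

Linearized about the route, the system is

$$\alpha_{n+1}=\alpha_n+C_n\xi_n+D_nw_n,\qquad \xi_{n+1}=A_n\xi_n+B_nw_n, \tag{2}$$

with outputs $H_n\xi_n+v_n$ and $\varepsilon(L_n\alpha_n+L'_n\xi_n)+v'_n$. We put $\Lambda_n=L_n^TL_n$.

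We express $E$ in the basis $(\alpha,\xi)$, and write the covariance that the EKF reports for $(\alpha_n,\xi_n)$ as

$$\mathbf P_n=\begin{pmatrix}P_n/\varepsilon&M_n^T\\ M_n&\Sigma_n\end{pmatrix}.$$

Thus $a_n$ is the normalized true frame error, and $P_n$ is the covariance reported for it. The filter is correctly initialized: $\hat x_0=\bar x_0$ and $(\alpha_0,\xi_0)\sim\mathcal N(0,\mathbf P_0)$, with $P_0,\Sigma_0$ fixed and $M_0=0$. On the negligible event where this leaves the chart, $x_0$ is arbitrary.

Let $P_n^*$ be the analogue of $P_n$ for the Kalman filter of the linear system (2). For the same filter with $h'$ switched off, let $\Sigma_n^*$ and $M_n^*$ be the other two blocks, and let $Q_n$ be the increment of the covariance of $\alpha$ from $n$ to $n+1$. So $Q_n$ is the optimal drift rate. Put

$$W_n=(H_n\Sigma_n^*H_n^T+I)^{-1/2}H_n,\qquad \bar A_n=A_n(I-\Sigma_n^*W_n^TW_n).$$

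**Assumption 1.** For some $b>0$, w.h.p. $\operatorname{dist}(x_n,\bar x_n)+|u_n-\bar u_n|\le\varepsilon^b$ for all $n\le T/\varepsilon$.

**Assumption 2.** The sequence $\Sigma_n^*$ is bounded, $\bar A_n$ is stable, and $A_n-B_nF_n$ is stable for some bounded sequence $F_n$.

Assumption 2 holds when $(A_n,H_n)$ is uniformly detectable and $(A_n,B_n)$ is uniformly stabilizable [17]. It implies that $M_n^*$ and $Q_n$ are bounded. The exponents in Definition 2 and Assumption 1 can always be decreased, so we take a common $b\le1/9$.

### 2.3 Reduction to Slow Equations

Write $e_n^+=\varepsilon E(\hat x_n)\delta_n$, with $\delta_n=(\delta_n^\alpha,\delta_n^\xi)$. In the basis $(\alpha,\xi)$, the covariance of the EKF follows the Kalman recursion for (2), with matrices evaluated at the estimates. There is one additional step after each update, the *reset*

$$\mathbf P\leftarrow\mathcal T_n\mathbf P\mathcal T_n^T,\qquad \mathcal T_n=E(\hat x_n^+)^{-1}E(\hat x_n). \tag{3}$$

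Let $\Gamma_n[\delta]$ be the lower left $d\times r$ block of $-E^{-1}\partial_\delta E$ at $\bar x_n$. It is linear in $\delta$. It vanishes exactly when the subspace in Definition 1 has zero derivative in the direction $\delta$.

Given standard Gaussian vectors $\zeta_n,\zeta'_n$, a $d\times r$ matrix $m$ and a symmetric $r\times r$ matrix $p$, define

$$\bar\delta_n(m,p)=\big((M_n^*+m)^TW_n^T\zeta_n+pL_n^T\zeta_n',\ \ \Sigma_n^*W_n^T\zeta_n\big).$$

Finally, let $m_n=M_n-M_n^*$ be the spurious correlation between shape and frame.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let $n_\varepsilon\le T/\varepsilon$. The system can be coupled with an auxiliary data sequence, with filtration $\mathcal Y_n$, on which the EKF is also run. There are a stopping time $N\le n_\varepsilon$, vectors $\tilde a_n$, predictable vectors $s_n$, and adapted standard Gaussian vectors $(\zeta_n,\zeta_n')$ independent of $\mathcal Y_{n-1}$, with the following properties.*

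*(a) W.h.p. the true and auxiliary data coincide for $n\le N$, and $a_n=\tilde a_n+o_P(1)$ for $n\le N$. On $\{n\le N\}$, the law of $\tilde a_n$ given $\mathcal Y_{n-1}$ is $\mathcal N(s_n,P_n^*+o(1))$.*

*(b) For $n<N$, $|e_n^+|\le\varepsilon^{1/2+b}$. W.h.p. $|e_N^+|=\tilde O(\varepsilon(1+|m_N|))$, and either $N=n_\varepsilon$ or $|e_N^+|>\varepsilon^{1/2+b}$.*

*(c) For $n<N$,*

$$m_{n+1}=\bar A_nm_n+A_n\Gamma_n[\bar\delta_n(m_n,P_n)]P_n+\tilde O\big(\varepsilon^b(1+|m_n|)\big). \tag{4}$$

*For $n\le N$,*

$$P_n^*=P_0+\varepsilon\sum_{k<n}(Q_k-P_k^*\Lambda_kP_k^*)+o(1), \tag{5}$$

$$P_n=P_0+\varepsilon\sum_{k<n}\big(Q_k-P_k\Lambda_kP_k-m_k^TW_k^TW_km_k\big)+o_P(1), \tag{6}$$

$$s_n=-\varepsilon\sum_{k<n}P_k\Lambda_ks_k-\sqrt\varepsilon\sum_{k<n}\big(m_k^TW_k^T\zeta_k+(P_k-P_k^*)L_k^T\zeta_k'\big)+o_P(1). \tag{7}$$

*(d) The normalized innovations of the sensor $h$, continued by $\zeta_n$ after time $N$, are within $o(1)$ in total variation of standard white noise.*

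The proof is in the Appendix. The mechanism can be read in (4)–(7). The reset turns each correction into a fictitious correlation $m_n$, so the filter takes the next innovations for measurements of the frame. This removes $\varepsilon m^TW^TWm$ from the reported covariance, and adds a noise of the same covariance to the estimate.

**Lemma 1.** *Relations (5)–(7) imply that, for some constant $c_1$, w.h.p. $\max_{n\le N}|P_n|\le c_1$ and $\varepsilon\sum_{n<N}|W_nm_n|^2\le c_1$. They also imply $P_n\preceq P_n^*+o_P(1)$ for $n\le N$.*

*Let $\bar s_n$ solve (7) without remainder, its increments being switched off from the first $k$ such that $k>N$, or $|P_k|>c_1$, or $\varepsilon\sum_{i\le k}|W_im_i|^2>c_1$. Then $\mathbb E\max_n|\bar s_n|^4\le c$, and $s_n=\bar s_n+o_P(1)$ for $n\le N$.*

*Proof.* The first bounds follow from (6) and $P_n\succeq0$. With $K_k=\frac12(P_k+P_k^*)\Lambda_k$, Gronwall's lemma shows that $P_n^*-P_n$ is within $o_P(1)$ of the solution of

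$$X_{k+1}=(I-\varepsilon K_k)X_k(I-\varepsilon K_k)^T+\varepsilon m_k^TW_k^TW_km_k,\qquad X_0=0,$$

which is positive semidefinite. The switching rule is predictable. Hence the martingale that drives $\bar s$ has conditionally Gaussian increments and bounded total conditional variance, and its maximum is bounded in $L^4$. Gronwall's lemma gives the last two claims. ∎

### 2.4 Main Result

Distances between laws are bounded Lipschitz distances unless otherwise stated.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and consider a regular EKF with any error and retraction. There are events $\Omega_\varepsilon$ of probability tending to one, possibly on an enlarged space, on which $P_n$ is bounded and $a_n$ has bounded fourth moments. With expectations restricted to $\Omega_\varepsilon$ and $V_n=\mathbb E[a_na_n^T]$, the following holds for $n\le T/\varepsilon$.*

*(i) The mean distance between $\mathcal N(s_n,P_n^*)$ and the law of $a_n$ given the past data tends to zero. Thus $P_n^*$ is the optimal covariance, and $s_n$ is the gap between the optimal estimate and that of the EKF.*

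*(ii) We have*

$$V_n+\mathbb EP_n=2P_0+\varepsilon\sum_{k<n}\Big(2Q_k-\mathbb E\big[P_k\Lambda_ka_ka_k^T+a_ka_k^T\Lambda_kP_k\big]\Big)+o(1). \tag{8}$$

*In particular, without absolute sensor,*

$$V_n+\mathbb EP_n=2P_n^*+o(1),\qquad \mathbb E[s_ns_n^T]=P_n^*-\mathbb EP_n+o(1). \tag{9}$$

*(iii) The whole sequence of normalized innovations of the sensor $h$ is within $o(1)$ in total variation of standard white noise.*

*Proof.* Take $n_\varepsilon=\lfloor T/\varepsilon\rfloor$. Regularity and Proposition 1(a,b) give $N=n_\varepsilon$ w.h.p., so (iii) follows from (d).

For (i), regard $s_n$ as a function of the data. Take any test function of $a_n$ that is bounded by one and 1-Lipschitz, and that may depend on the past data. By (a), its expectation changes by $o(1)$, uniformly in the function, when the data and $a_n$ are replaced by their auxiliary versions. The conditional law in (a) then gives (i).

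For (ii), put $\bar a_n=\bar s_n+1_{n\le N}(\tilde a_n-s_n)$, which is bounded in $L^4$. Let $\Omega_\varepsilon$ be the event on which the data coincide, $N=n_\varepsilon$, no switching occurs before $N$, and all $o_P(1)$ terms are below a suitable deterministic null sequence. On it, $a_n=\bar a_n+o(1)$. By uniform integrability, restriction to $\Omega_\varepsilon$ changes the expectations below by $o(1)$.

Put $Z_n=\bar s_n\bar s_n^T$. Squaring the recursion for $\bar s$ gives, with indices $k$ omitted,

$$\mathbb EZ_n=\varepsilon\sum_{k<n}\mathbb E\big[-P\Lambda Z-Z\Lambda P+m^TW^TWm+(P-P^*)\Lambda(P-P^*)\big]+o(1).$$

Add (5) and the expectation of (6). The terms in $m$ cancel, and

$$(P-P^*)\Lambda(P-P^*)-P\Lambda P-P^*\Lambda P^*=-P\Lambda P^*-P^*\Lambda P .$$

We obtain (8) with $Z_k+P_k^*$ in place of $a_ka_k^T$. This proves (8), since $\mathbb E[\bar a_k\bar a_k^T\mid\mathcal Y_{k-1}]=Z_k+P_k^*+o(1)$ on $\{k\le N\}$ and $P_k$ is predictable. Setting $\Lambda=0$ gives (9). ∎

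### 2.5 Computing the Reported Covariance

We now establish regularity and identify $P_n$. Let $(p_n)_{n\le n_\varepsilon}$ be deterministic symmetric matrices, bounded uniformly in $\varepsilon$. Define

$$\bar m_0=0,\qquad\bar m_{n+1}=\bar A_n\bar m_n+A_n\Gamma_n[\bar\delta_n(\bar m_n,p_n)]p_n,\qquad U_n=\mathbb E[\bar m_n^TW_n^TW_n\bar m_n]. \tag{10}$$

This recursion is affine in $\bar m_n$. Its linear part $\mathcal A_n$ is random, and depends on $\zeta_n$ only.

The matrices $U_n$ solve an explicit linear equation. Put $\Psi_{n,k}[\delta]=W_n\bar A_{n,k+1}A_k\Gamma_k[\delta]$ and $\delta_k^*=\bar\delta_k(0,0)$. The vectors $\bar\delta_k=\bar\delta_k(\bar m_k,p_k)$ are martingale differences, and $\mathbb E\bar m_k=0$. Hence

$$U_n=\sum_{k<n}p_k\,\mathbb E\big[\Psi_{n,k}[\bar\delta_k]^T\Psi_{n,k}[\bar\delta_k]\big]\,p_k,\qquad \operatorname{Cov}\bar\delta_k=\operatorname{Cov}\delta_k^*+\operatorname{diag}(U_k+p_k\Lambda_kp_k,\,0). \tag{11}$$

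**Definition 3.** The sequence $p$ is *mean-square stable* if $\mathbb E|\mathcal A_{n,k}|^2\le ce^{-(n-k)/c}$ uniformly in $\varepsilon$. It is a *stable profile* if, in addition,

$$p_n=P_0+\varepsilon\sum_{k<n}(Q_k-p_k\Lambda_kp_k-U_k)+o(1). \tag{12}$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $p$ be a stable profile up to time $n_\varepsilon\le T/\varepsilon$. Up to that time the EKF is regular, $P_n=p_n+o_P(1)$, and the law of $a_n$ is within $o(1)$ of $\mathcal N(0,V_n)$, where*

$$V_n+p_n=2P_0+\varepsilon\sum_{k<n}(2Q_k-p_k\Lambda_kV_k-V_k\Lambda_kp_k)+o(1). \tag{13}$$

*Proof.* Choose $j$ such that $\mathbb E|\mathcal A_{k+j,k}|^2\le1/4$ for all $k$. The fourth moments are bounded, so Hölder's inequality gives $\gamma>2$ with $\mathbb E|\mathcal A_{k+j,k}|^\gamma\le1/2$. By independence, $\mathcal A_{n,k}$ decays exponentially in $L^\gamma$, and $\bar m_n$ is bounded in $L^\gamma$.

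Restarting (10) from zero at time $n-i$ changes $\bar m_n$ by an amount that is exponentially small in $i$, in $L^\gamma$. The restarted variables are $i$-dependent, and their squares are bounded in $L^{\gamma/2}$. The law of large numbers, followed by $i\to\infty$, gives

$$\varepsilon\sum_{k<n}(\bar m_k^TW_k^TW_k\bar m_k-U_k)=o_P(1). \tag{14}$$

Apply Proposition 1 with $b<1/2-1/\gamma$, and drive (10) by its $\zeta_n,\zeta_n'$. Let $\theta_n=\varepsilon^{b/2}+\max_{k\le n}|P_k-p_k|$. By (4), as long as $n<N$ and $\theta_n\le1$,

$$\big|m_{n+1}-\bar m_{n+1}-\mathcal A_n(m_n-\bar m_n)\big|\le c\,\theta_n(1+|\zeta_n|+|\zeta_n'|)(1+|m_n|).$$

For a constant $\theta\in(0,1]$, define

$$Y_n=c\sum_{k<n}|\mathcal A_{n,k+1}|\,(1+|\zeta_k|+|\zeta_k'|)\,(1+|\bar m_k|+\theta Y_k).$$

The three factors of each term are independent, so $Y_n$ is bounded in $L^\gamma$ if $\theta$ is small. By induction, $|m_n-\bar m_n|\le\theta_{n-1}Y_n$ whenever $n\le N$ and $\theta_{n-1}\le\theta$. For such $n$, relations (6), (12) and (14) yield

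$$\theta_n\le o_P(1)+c\,\varepsilon\sum_{k<n}(1+|\bar m_k|+Y_k)^2\theta_k .$$

The sum of the coefficients has bounded expectation. Gronwall's lemma therefore shows that w.h.p. $\theta_n$ never reaches $\theta$, and that $\theta_N=o_P(1)$.

It follows that w.h.p. $|m_N|\le\max_n(|\bar m_n|+Y_n)=\tilde O(\varepsilon^{-1/\gamma})$. By Proposition 1(b), $|e_N^+|\le\varepsilon^{1/2+b}$, so $N=n_\varepsilon$ and the filter is regular. The proof of Theorem 1 now applies and gives (13).

Finally, replace $P_k$ by $p_k$ in the first sum of (7) and solve for $s_n$. Up to $o_P(1)$, we get a deterministically weighted sum of conditionally Gaussian martingale differences, whose individual variances tend uniformly to zero in probability. By (14) and summation by parts, the total conditional covariance is deterministic up to $o_P(1)$. So $s_n$ is asymptotically Gaussian by the martingale central limit theorem [16]. By Proposition 1(a), so is $a_n$. ∎

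If the route is periodic, we choose periodic slices. The difference between $\Sigma^*_n$ and its shift by one period is multiplied at each step, on the left and on the right, by the two stable closed-loop matrices. Hence $\Sigma_n^*$ converges exponentially to a periodic sequence, and so do $M_n^*$ and $Q_n$. Let $\bar Q\succeq0$ and $\bar\Lambda$ be the time averages of $Q_n$ and $\Lambda_n$. Let $\mathcal D$ be the set of matrices $p$ for which the constant sequence is mean-square stable. For $p\in\mathcal D$, let $\Phi(p)$ be the time average of $U_n$.

**Proposition 2.** *Under Assumptions 1 and 2, a stable profile exists up to time $T/\varepsilon$ in each of the following cases.*

*(a) The route is arbitrary, and $|\Gamma|_G\max_n|P_n^*|\le c_0$ for small $\varepsilon$. Here $|\Gamma|_G=\sup_{n,|\alpha|\le1}|\Gamma_n[(\alpha,0)]|$, and $c_0>0$ depends only on the Kalman filter of (2).*

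*(b) The route is periodic, and the solution of*

$$\dot p=\bar Q-p\bar\Lambda p-\Phi(p),\qquad p(0)=P_0, \tag{15}$$

*exists and stays in $\mathcal D$ on $[0,T]$. In this case $p_n=p(\varepsilon n)$ and $V_n=V(\varepsilon n)+o(1)$, where*

$$\dot V+\dot p=2\bar Q-p\bar\Lambda V-V\bar\Lambda p,\qquad V(0)=P_0. \tag{16}$$

*Proof.* (a) We have $|\mathcal A_n-\bar A_n|\le c|\Gamma|_G|p_n||\zeta_n|$. Choose $j$ with $|\bar A_{k+j,k}|\le1/4$ for all $k$. If $c_0$ is small, every sequence with $|\Gamma|_G\max|p_n|\le2c_0$ satisfies $\mathbb E|\mathcal A_{k+j,k}|^2\le1/4$, and so is mean-square stable.

Let $R=\limsup_\varepsilon\max_n|P_n^*|$, and take $R'>R$ with $|\Gamma|_GR'\le2c_0$. Define $p$ recursively by (12) without remainder, up to the last time $n_\varepsilon\le T/\varepsilon$ before $|p_n|$ exceeds $R'$. This is a stable profile. Theorem 2 and Lemma 1 give $|p_{n_\varepsilon}|\le R+o(1)$. The steps of $p$ are $O(\varepsilon)$, so $n_\varepsilon=\lfloor T/\varepsilon\rfloor$.

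(b) For constant $p$, the second moments of $\bar m_n$ obey an affine recursion whose coefficients are asymptotically periodic and polynomial in $p$. Mean-square stability means that the limiting linear map over one period has spectral radius less than one. So $\mathcal D$ is open, $\Phi$ is rational on $\mathcal D$, and the exponential decay is uniform on compact subsets of $\mathcal D$.

Over any fixed number of steps, $p(\varepsilon n)$ varies by $O(\varepsilon)$. It is therefore mean-square stable. By exponential forgetting, $U_n$ is within $o(1)$ of its value for the constant sequence $p(\varepsilon n)$. Then (12) and (13) are Riemann sums for (15) and (16). ∎

### 2.6 Consequences in Terms of Consistency

**Corollary 1.** *Fix an error and a retraction.*

*(a) If the error is compatible, then for every $T$ and every system satisfying Assumptions 1 and 2, $P_n=P_n^*+o_P(1)$, $s_n=o_P(1)$, and $a_n$ is asymptotically $\mathcal N(0,P_n^*)$. The frame estimate is consistent and optimal.*

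*(b) If $\mathcal X$ is connected and the error is not compatible, there is such a system, with $h'=0$, and a $T>0$ for which the limits of the true and reported covariances satisfy $V(T)\succeq p(T)$ and $V(T)\ne p(T)$.*

*Proof.* (a) Here $\Gamma_n=0$, so $U_n=0$ and $P^*$ is a stable profile. Theorem 2 applies. Moreover (4) gives $m_n=\tilde O(\varepsilon^b)$, and then (7) gives $s_n=o_P(1)$.

(b) There are a point $\bar x$ and a direction $\delta$ with $\Gamma[\delta]\ne0$ at $\bar x$. Perturbing $\delta$, we may assume $\delta^\xi\ne0$. Choose a matrix $D$ with $D\delta^\xi=\delta^\alpha$. Near the orbit of $\bar x$ define

$$f(g,z,w)=(g\exp(Dw),\,z+w),\qquad h(g,z)=z,$$

and extend these maps to $\mathcal X$ by a cut-off in $z$. Take the constant route $\bar x$.

Assumption 2 holds since $A=B=H=I$. Assumption 1 holds since $(\log g_n,z_n)$ is a martingale with increments of order $\varepsilon$, up to terms of order $\varepsilon^2$ per step. The Kalman recursion gives $M_n^*-\Sigma_n^*D^T\to0$. In the limit, $\delta_n^*$ is thus a Gaussian vector with support $\{(D\xi,\xi)\}$, which contains $\delta$.

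The term $k=n-1$ of (11) gives $\Phi(p)\succeq pJp$, where $J=\mathbb E[\Gamma[\delta^*]^TW^TW\Gamma[\delta^*]]\ne0$. Take for $P_0$ a small positive multiple of the identity, and take $T$ small. Proposition 2(b) applies, and $V(T)-p(T)=2\int_0^T\Phi(p)\,d\tau$ is positive semidefinite and nonzero. ∎

## 3 Application to Navigation with the Standard EKF

In planar and in inertial navigation, $G$ consists of the translations and of the rotations about one axis. Let $e_1$ generate these rotations, so that the index 1 denotes heading.

For the standard error, the translations are represented by constant vectors, and only the vector representing $e_1$ depends on the state. Translating the state changes that vector by a translation vector. Hence the standard EKF has the following property.

**(H)** Only the first column of $\Gamma_n[\delta]$ can be nonzero, and $\Gamma_n[(\alpha,0)]$ depends on $\alpha_1$ only.

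### 3.1 Long-Run Heading Error

Consider a periodic route, with its limiting periodic coefficients extended to all integer times. For phases $i,i'$ of the period, and any time $n$ of phase $i$, define

$$j_i=\sum_{k<n}\mathbb E\big|\Psi_{n,k}[\delta_k^*]e_1\big|^2,\qquad \kappa_{ii'}=\sum_{k<n,\ k\text{ of phase }i'}\big|\Psi_{n,k}[(e_1,0)]e_1\big|^2 .$$

The vector $j$ is the spurious heading information created by legitimate corrections. The matrix $\kappa$ measures the further information created by heading corrections. Let $\bar j$ be the mean of the $j_i$, and let $\varrho$ be the spectral radius of $\kappa$.

**Theorem 3.** *Consider a periodic route for which Assumption 1 holds for every $T$, and Assumption 2 and (H) hold. Let $\Lambda_n=\lambda e_1e_1^T$ with $\lambda\ge0$. Assume that $\bar Q_{11}>0$, that all $j_i>0$, and that $\varrho\,(P_0)_{11}^2<1$. Then the EKF is regular for every $T$, and Proposition 2(b) applies with*

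$$\dot p=\bar Q-\iota(p_{11})\,pe_1e_1^Tp, \tag{17}$$

*where $\iota(x)$ is the mean of the entries of $(I-x^2\kappa)^{-1}(j+\lambda\mathbf 1)$. As $\tau=\varepsilon n\to\infty$ in the limit equations, $p_{11}(\tau)$ tends to the unique root $p_\infty\in(0,\varrho^{-1/2})$ of $x^2\iota(x)=\bar Q_{11}$. Moreover:*

*(a) Without compass ($\lambda=0$),*

$$\frac{P^*(\tau)}\tau\to\bar Q,\qquad \frac{V(\tau)}\tau\to\bar Q+\frac{\bar Qe_1e_1^T\bar Q}{\bar Q_{11}} .$$

*In particular, the true heading variance grows at twice the optimal rate.*

*(b) With a compass ($\lambda>0$), the true and optimal heading variances have limits $V_\infty$ and $P_\infty^*$, and*

$$V_\infty\,p_\infty=(P_\infty^*)^2,\qquad V_\infty/P_\infty^*\ge\sqrt{1+\bar j/\lambda}.$$

*Proof.* We first show that $p\in\mathcal D$ whenever $\varrho p_{11}^2<1$. For a fixed matrix $m$, put $t_n=\mathbb E|W_n(\mathcal A_{n,k}m)e_1|^2$. By (H) and the orthogonality of martingale differences,

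$$t_n=|W_n\bar A_{n,k}me_1|^2+p_{11}^2\sum_{k\le l<n}\big|\Psi_{n,l}[(e_1,0)]e_1\big|^2\,t_l .$$

Multiply by $\beta^{n-k}$, with $\beta>1$ close to one, and sum over the times of each phase up to any horizon. The vector $\hat t$ of these sums satisfies $\hat t\le c|m|^2\mathbf 1+p_{11}^2\kappa^{(\beta)}\hat t$, where $\kappa^{(\beta)}$ is nonnegative and tends to $\kappa$ as $\beta\to1$. So $\hat t$ is bounded independently of the horizon, and $t_n$ decays exponentially. Now $\mathcal A_{n,k}m$ is the output of the stable recursion $\bar A$, driven by martingale differences of variance $O(t_l)$. It therefore also decays exponentially in mean square.

By (H) and (11), for constant $p$ the limit of $U_n$ at phase $i$ is $\varphi_i\,pe_1e_1^Tp$, where $\varphi=j+p_{11}^2\kappa(\varphi+\lambda\mathbf 1)$. This turns (15) into (17), whose first entry is

$$\dot p_{11}=\bar Q_{11}-p_{11}^2\,\iota(p_{11}).$$

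The function $x^2\iota(x)$ increases strictly from $0$ to $\infty$ on $[0,\varrho^{-1/2})$. Indeed $\iota$ is nondecreasing and at least $\bar j+\lambda$. Pairing with a nonnegative left Perron vector of $\kappa$ gives $\iota(x)\ge c/(1-\varrho x^2)$ with $c>0$, since all $j_i>0$. So $p_{11}$ converges monotonically to $p_\infty$.

The column $pe_1$ then solves a linear equation, and tends to $\bar Qe_1/(p_\infty\iota(p_\infty))$. The other entries follow by integration. The solution is thus global and stays in $\mathcal D$, and

$$\dot p\to\bar Q-\bar Qe_1e_1^T\bar Q/\bar Q_{11}.$$

Together with (5) and (16), this proves (a).

For (b), the first entry of (16) is $\dot V_{11}+\dot p_{11}=2\bar Q_{11}-2\lambda p_{11}V_{11}$, so $V_\infty p_\infty=\bar Q_{11}/\lambda$. By (5), this equals $(P_\infty^*)^2$. Finally, $V_\infty/P^*_\infty=P^*_\infty/p_\infty=\sqrt{\iota(p_\infty)/\lambda}$. ∎

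The limit in (a) does not involve $j$ or $\kappa$. A slight incompatibility only delays the full loss of 3 dB. By (b), that ceiling disappears when a weak absolute sensor is available, because the overconfident filter gives it too little weight.

### 3.2 One Robot and One Landmark

Consider planar robots with open-loop inputs and the model

$$\theta_{n+1}=\theta_n+u_n^\theta+\varepsilon\sigma_\theta w_n^\theta,\qquad q_{n+1}=q_n+R(\theta_n)(u_n^q+\varepsilon\sigma_qw_n^q),$$

where $\sigma_\theta,\sigma_q>0$. They satisfy Assumption 1 on every bounded route. Indeed, $\theta_n-\bar\theta_n$ is a random walk, of size $\tilde O(\sqrt\varepsilon)$ w.h.p. Summing $\sum_kR(\theta_k-\bar\theta_k)(\bar q_{k+1}-\bar q_k)$ by parts shows that $q_n-\bar q_n$ is, up to $\tilde O(\sqrt\varepsilon)$, a martingale with increments of order $\varepsilon$.

**Example 1.** A robot is nominally at rest at distance $\rho$ from one unknown landmark, a situation close to that of [2] and of [1, Example 1]. It measures the landmark's relative position with isotropic noise of standard deviation $\varepsilon\sigma$. Take the robot's pose as the frame.

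The radial and tangential shape errors are independent random walks, with step variances $\omega_1=\sigma_q^2$ and $\omega_2=\sigma_q^2+\rho^2\sigma_\theta^2$. The noise of $\alpha_1+(\rho\sigma_\theta^2/\omega_2)\xi_2$ is independent of theirs. Hence $\bar Q_{11}=\sigma_\theta^2\omega_1/\omega_2$. In steady state, $\delta^{*\xi}_1$ and $\delta^{*\xi}_2$ are independent with variances $\omega_1$ and $\omega_2$, and $\delta^{*\alpha}_1=-(\rho\sigma_\theta^2/\omega_2)\delta_2^{*\xi}$.

For the standard error,

$$\Gamma[\delta]e_1=(\delta_2^\xi+\rho\delta_1^\alpha,\ -\delta_1^\xi)^T .$$

The two scalar Riccati equations give $\sum_{k\ge0}(\bar A^k)^TW^TW\bar A^k=\operatorname{diag}(\vartheta_i/\omega_i)$, with $\vartheta_i=\sqrt{\omega_i/(\omega_i+4\sigma^2)}$. Therefore

$$j=\frac{\omega_1}{\omega_2}(\vartheta_1+\vartheta_2),\qquad\kappa=\frac{\rho^2\vartheta_1}{\omega_1},\qquad \dot p_{11}=\bar Q_{11}-\frac{(j+\lambda)\,p_{11}^2}{1-\kappa p_{11}^2}.$$

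With $\lambda=0$ and $P_0=0$, the reported heading variance saturates at $\varepsilon p_\infty$, where

$$p_\infty=\sigma_\theta\sqrt{\frac{\omega_1}{\omega_2\vartheta_1+\omega_1\vartheta_2}} .$$

The ratio of true to reported heading variance at step $\tau/\varepsilon$ tends to $2\bar Q_{11}\tau/p_{11}(\tau)-1$, which grows linearly for large $\tau$.

### 3.3 Problems with Several Robots

**Example 2.** Two or more robots of the above type follow a periodic route, without colliding, and measure their relative poses at every step. Then $B_n$ is onto, $H_n$ is injective and $A_n$ is invertible, so Assumption 2 holds. Also $\bar Q_{11}>0$, because a common infinitesimal rotation of all the robots belongs to the range of the process noise and leaves the shape unchanged.

For the standard error, $\Gamma_n[\delta]=0$ only if $\delta$ moves all the positions by the same vector, and so preserves their mutual distances. The shape part of $\delta_n^*$ has a nondegenerate covariance, so this almost surely fails. The term $k=n-1$ then shows that every $j_i$ is positive.

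Theorem 3 thus applies to every such route, for instance with $P_0=0$. Without a compass, the standard EKF reports a bounded heading variance, while its true heading variance eventually grows at twice the optimal rate. The error of [1], taken robot by robot, is compatible. By Corollary 1 it attains the optimal rate and reports it correctly.

## 4 Conclusion

For small noise and a drifting frame, the overconfidence and the loss of accuracy of a regular EKF without absolute sensor are the same quantity. The compatibility condition of [1] is exactly what removes both on all the systems considered.

The results are asymptotic and concern horizons of order $1/\varepsilon$. Regularity is proved only when a stable profile exists, as in Proposition 2 and Theorem 3. Static maps with several landmarks, including those in the experiments of [1], violate Assumption 2, and we make no claim about them.

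## Appendix: Proof of Proposition 1

We first feed the EKF with data from a conditionally Gaussian model, whose posterior is known exactly. We then show that the nonlinear system produces the same data after a small shift of its noises.

Hats denote the matrices of (2) evaluated at the estimates of the EKF. We put $\hat S_n=\hat H_n\Sigma_n\hat H_n^T+I$, $\mu_n=1+|m_n|$ and $\ell=\log(1/\varepsilon)$.

We repeatedly use the following fact. A stable linear recursion remains stable under uniformly small perturbations. From a zero initial state, its output is then bounded by a constant times its input, in the maximum, sum and sum-of-squares norms.

### A.1 The Auxiliary Model

Take $(\tilde\alpha_0,\tilde\xi_0)\sim\mathcal N(0,\mathbf P_0)$ and independent standard Gaussian noises $\tilde v_n,\tilde v_n',\tilde w_n$. Give the EKF the data $y_n=h(\hat x_n)+\varepsilon\nu_n$ and $y_n'=h'(\hat x_n)+\nu_n'$, where

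$$\nu_n=\hat H_n\tilde\xi_n+\tilde v_n,\qquad\nu_n'=\varepsilon(\hat L_n\tilde\alpha_n+\hat L_n'\tilde\xi_n)+\tilde v_n',$$

$$\tilde\alpha_{n+1}=\tilde\alpha_n-\delta_n^\alpha+\hat C_n(\tilde\xi_n-\delta_n^\xi)+\hat D_n\tilde w_n,\qquad\tilde\xi_{n+1}=\hat A_n(\tilde\xi_n-\delta_n^\xi)+\hat B_n\tilde w_n .$$

Put $\tilde a_n=\sqrt\varepsilon\,\tilde\alpha_n$.

Each coefficient is a function of data already observed. By induction, as in [15], the law of $(\tilde\alpha_n,\tilde\xi_n)$ given $\mathcal Y_{n-1}$ is Gaussian. Denote its mean by $(s_n/\sqrt\varepsilon,\chi_n)$. Its covariance blocks $P_n^\circ,M_n^\circ,\Sigma_n^\circ$ follow the recursion of the EKF *without the reset*. Let $\zeta_n,\zeta_n'$ be the normalized innovations of this exact filter, the two sensors being processed in turn. They are standard Gaussian and independent of $\mathcal Y_{n-1}$.

Let $N$ be the first $n$ at which one of the following conditions fails:

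1. $n<n_\varepsilon$;
2. $|e_n^+|\le\varepsilon^{1/2+b}$;
3. $\operatorname{dist}(\hat x_n,\bar x_n)\le2\varepsilon^b$ and $|u_n-\bar u_n|\le\varepsilon^b$;
4. $|P_n|,|s_n|,|\chi_n|,|\nu_n|,|\nu_n'|\le\ell$.

After time $N$, continue $\zeta,\zeta'$ by independent Gaussian vectors. For $n<N$, the hatted matrices are within $O(\varepsilon^b)$ of those of (2), and so are $\hat H_N$ and $\hat L_N$. In martingale estimates, coefficients are multiplied by the predictable indicator $1_{n\le N}$.

### A.2 One Step of the Filter

Let $n<N$, and suppose that $\Sigma_n$ is bounded and $\varepsilon\mu_n^2\le1$. We omit the index $n$ and put $\hat K=\Sigma\hat H^T\hat S^{-1}$.

*Update.* The sensor $h$ multiplies $\Sigma$ and $M$ by $I-\hat K\hat H$, and subtracts $\varepsilon M^T\hat H^T\hat S^{-1}\hat HM$ from $P$.

For the sensor $h'$, the innovation covariance is $I+\tilde O(\varepsilon)$. The covariance between state and innovation has blocks $P\hat L^T+\tilde O(\varepsilon\mu^2)$ and $\tilde O(\varepsilon\mu)$. This sensor therefore subtracts $\varepsilon P\hat L^T\hat LP+\tilde O(\varepsilon^2\mu^2)$ from $P$, and changes $M$ and $\Sigma$ by $\tilde O(\varepsilon\mu)$.

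The total correction is

$$\delta^\alpha=M^T\hat H^T\hat S^{-1}\nu+P\hat L^T\nu'+\tilde O(\varepsilon\mu^2),\qquad\delta^\xi=\hat K\nu+\tilde O(\varepsilon\mu^2). \tag{18}$$

In particular $\delta=\tilde O(\mu)$.

*Reset.* We have $\mathcal T=I-\varepsilon E^{-1}\partial_\delta E+\tilde O(\varepsilon^2\mu^2)$, with $E$ taken at $\hat x_n$. Multiplying out the blocks in (3) gives the following changes:

- $\Sigma$ changes by $\tilde O(\varepsilon\mu^2)$.
- $M$ changes by $\Gamma[\delta]P+\tilde O(\varepsilon^b\mu+\varepsilon\mu^3)$. The main term comes from the product of the lower left block of $\mathcal T$ with $P/\varepsilon$.
- $P$ changes by $\varepsilon$ times a deterministic bilinear function of $(\delta,P)$, plus $\tilde O(\varepsilon^{1+b}\mu+\varepsilon^2\mu^3)$.

*Propagation.* The blocks become

$$\hat A\Sigma\hat A^T+\hat B\hat B^T,\qquad\hat A(M+\Sigma\hat C^T)+\hat B\hat D^T,\qquad P+\varepsilon(\hat CM+M^T\hat C^T+\hat C\Sigma\hat C^T+\hat D\hat D^T).$$

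### A.3 Pathwise Bounds

Assume inductively that $|\Sigma_k-\Sigma_k^*|\le\varepsilon^{b/2}$ and $\varepsilon\mu_k^2\le\varepsilon^b$ for $k\le n<N$. The derivative of the Riccati map at $\Sigma^*_k$ is $X\mapsto\bar A_kX\bar A_k^T$. Hence

$$\Sigma_{k+1}-\Sigma_{k+1}^*=\bar A_k(\Sigma_k-\Sigma_k^*)\bar A_k^T+\tilde O(\varepsilon^b),$$

and $\Sigma_k-\Sigma_k^*=\tilde O(\varepsilon^b)$ for $k\le n+1$. Subtracting the recursions that define $M_k^*$ and $Q_k$, we obtain

$$m_{k+1}=\bar A_km_k+A_k\Gamma_k[\delta_k]P_k+\tilde O(\varepsilon^b\mu_k), \tag{19}$$

$$P_{k+1}=P_k+\varepsilon\big(Q_k-P_k\Lambda_kP_k-m_k^TW_k^TW_km_k+\mathcal L_k(m_k)+\mathcal B_k(\delta_k,P_k)\big)+\tilde O(\varepsilon^{1+b}\mu_k^2). \tag{20}$$

Here $\mathcal L_k$ is linear, $\mathcal B_k$ is bilinear, and both are deterministic and bounded. Condition 2 and (19) give $\mu_{n+1}=\tilde O(\varepsilon^{-1/2+b})$. This closes the induction, and the bounds hold up to time $N$ included.

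Next we bound $\mathcal E=\varepsilon\sum_{k<N}\mu_k^2$. Sum the traces in (20), and use $P_N\succeq0$ and the Cauchy–Schwarz inequality. This gives

$$\varepsilon\sum_{k<N}|W_km_k|^2=\tilde O(1+\sqrt{\mathcal E}+\varepsilon^b\mathcal E).$$

By (18), $\delta_k=\tilde O(1+|W_km_k|+\varepsilon^b\mu_k)$. So (19) gives $\mathcal E=\tilde O(1+\varepsilon\sum_{k<N}|W_km_k|^2+\varepsilon^{2b}\mathcal E)$. The two estimates imply $\mathcal E=\tilde O(1)$.

Call a sequence indexed by $n\le N$ *negligible* if its maximum norm is $\tilde O(\varepsilon^{2b})$ and the sum of its norms is $\tilde O(1)$. The sum of its squared norms is then $\tilde O(\varepsilon^{2b})$. We have shown that $\varepsilon\mu_n^2$ is negligible.

The same computation without the reset gives $\Sigma_n^\circ-\Sigma_n^*=\tilde O(\varepsilon^b)$ and $M_n^\circ-M_n^*=\tilde O(\varepsilon^b)$. It shows that $P_n^\circ$ is bounded and satisfies (5) with remainder $\tilde O(\varepsilon^b)$. It applies to $P_n^*$ as well, for all $n\le T/\varepsilon$. This proves (5), and Gronwall's lemma gives $P_n^\circ=P_n^*+\tilde O(\varepsilon^b)$.

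The sequences $\Sigma_n$ and $\Sigma_n^\circ$ follow the same Riccati recursion up to $\tilde O(\varepsilon\mu_n^2)$, so their difference is negligible. With $S_n^\circ=\hat H_n\Sigma_n^\circ\hat H_n^T+I$, we have for $n<N$

$$\nu_n=(S_n^\circ)^{1/2}\zeta_n+\hat H_n\chi_n,\qquad\nu_n'=\zeta_n'+\sqrt\varepsilon\,\hat L_ns_n+\tilde O(\varepsilon). \tag{21}$$

Let $\delta_n^\circ$ be the correction of the exact filter. Then

$$\chi_{n+1}=\hat A_n(\chi_n+\delta_n^{\circ\xi}-\delta_n^\xi)=\big(\bar A_n+\tilde O(\varepsilon^b)\big)\chi_n+\tilde O\big(|\Sigma_n-\Sigma_n^\circ|+\varepsilon\mu_n^2\big),$$

so $\chi_n$ is negligible too.

Given $\mathcal Y_{n-1}$, the normalized innovation $\hat S_n^{-1/2}\nu_n$ is Gaussian. Its relative entropy with respect to $\mathcal N(0,I)$ is $O(|\chi_n|^2+|\Sigma_n-\Sigma_n^\circ|^2)$, and these terms sum to $\tilde O(\varepsilon^{2b})$. The chain rule, the convexity of relative entropy and Pinsker's inequality prove (d).

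### A.4 The Slow Equations

By (18) and (21), $\delta_n=\bar\delta_n+\tilde O(\varepsilon^b\mu_n)$, where now $\bar\delta_n=\bar\delta_n(m_n,P_n)$. With (19), this proves (4). The $\bar\delta_n$ are martingale differences whose conditional variances sum to $\tilde O(1/\varepsilon)$.

The remainders in (20) sum to $\tilde O(\varepsilon^b)$, and so do those created by replacing $\delta_k$ with $\bar\delta_k$. By Doob's inequality, $\varepsilon\sum_k\mathcal B_k(\bar\delta_k,P_k)=o_P(1)$.

To treat $\mathcal L_k(m_k)$, solve (4). This writes $m_k$ as

$$\sum_{1\le i\le k}\bar A_{k,k-i+1}A_{k-i}\Gamma_{k-i}[\bar\delta_{k-i}]P_{k-i},$$

plus a remainder that contributes $\tilde O(\varepsilon^b)$. For each lag $i$, the contribution to $\varepsilon\sum_k\mathcal L_k(m_k)$ is a martingale, whose maximum is $\tilde O(e^{-i/c}\sqrt\varepsilon)$ in $L^2$. Summing over $i$ proves (6).

For (7), start from

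$$s_{n+1}=s_n-\sqrt\varepsilon\,(\delta_n^\alpha-\delta_n^{\circ\alpha})+\sqrt\varepsilon\,\hat C_n(\chi_n+\delta_n^{\circ\xi}-\delta_n^\xi).$$

The last bracket is negligible, so it contributes $\tilde O(\sqrt\varepsilon)$ in total. By (18) and (21),

$$\delta^\alpha-\delta^{\circ\alpha}=\big[M^T\hat H^T\hat S^{-1}(S^\circ)^{1/2}-M^{\circ T}\hat H^T(S^\circ)^{-1/2}\big]\zeta+(P-P^\circ)\hat L^T\zeta'+\sqrt\varepsilon\,P\hat L^T\hat Ls+\tilde O(\mu|\chi|+\varepsilon\mu^2).$$

After multiplication by $\sqrt\varepsilon$, the remainders sum to $\tilde O(\varepsilon^b)$, because $\sqrt\varepsilon\,\mu_n=\tilde O(\varepsilon^b)$. Replacing $\hat L^T\hat L$ by $\Lambda$ also costs $\tilde O(\varepsilon^b)$. The coefficients of $\zeta$ and $\zeta'$ are predictable, and differ from those in (7) by $\tilde O(\varepsilon^b\mu)$. These differences contribute a martingale of variance $\tilde O(\varepsilon^{2b})$. This proves (7), and hence (c).

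Lemma 1 now shows that w.h.p. $|P_N|,|s_N|\le\ell$, and we know that $\chi_N$ is small. W.h.p. all $|\zeta_n|$ and $|\zeta_n'|$ are at most $\ell^{3/4}$. Then (21) also holds at time $N$, and gives $|\nu_N|,|\nu_N'|\le\ell$. So w.h.p. condition 4 holds at time $N$, and (18) gives $|e_N^+|=\tilde O(\varepsilon\mu_N)$.

### A.5 Back to the Nonlinear System

On the same probability space, start the system (1) with the error $(\tilde\alpha_0,\tilde\xi_0)$. Put $\Delta_n=\xi_n-\tilde\xi_n$, and drive the system by $w_n=\tilde w_n-F_n\Delta_n$. Define $v_n$ and $v_n'$ so that (1) reproduces the auxiliary data. Each of the shifts $v_n-\tilde v_n$, $v_n'-\tilde v_n'$ and $w_n-\tilde w_n$ is a function of earlier noises only.

By conditional Gaussianity, w.h.p. $\tilde a_n,\tilde\xi_n,\tilde v_n,\tilde w_n$ are $\tilde O(1)$ for all $n\le N$. We work on this event, and assume inductively that $|\Delta_k|\le1$ and $|a_k-\tilde a_k|\le1$ at earlier times.

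*Shape.* Taylor expansion of $\psi$ and $f^Z_n$ gives

$$\Delta_{n+1}=(\hat A_n-\hat B_nF_n)\Delta_n+\tilde O(\varepsilon\mu_n^2).$$

By invariance, the large frame error does not enter this remainder. By Assumption 2, $\Delta_n$ is negligible.

*Frame.* The update multiplies $g\hat g^{-1}$ on the right by $\exp(-\varepsilon\delta^\alpha+\tilde O(\varepsilon^2\mu^2))$. The propagation multiplies it on the right by $\hat g^+f^G(z,u,\varepsilon w)f^G(\hat z^+,u,0)^{-1}(\hat g^+)^{-1}$. Hence

$$\exp(\varepsilon\alpha_{n+1})=\exp(\varepsilon\alpha_n)\exp(\varepsilon\beta_n),\qquad\beta_n=\tilde\alpha_{n+1}-\tilde\alpha_n+\tilde O(|\Delta_n|+\varepsilon\mu_n^2)=\tilde O(\mu_n).$$

Cut the times before $n$ into blocks of length $j=\lceil\varepsilon^{-1/4}\rceil$, the last one possibly incomplete. Write the product of the $\exp(\varepsilon\beta_k)$ over block $i$ as $\exp(\pi_i)$. By the Baker–Campbell–Hausdorff formula,

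$$\pi_i=\varepsilon\sum\beta_k+O\Big(\varepsilon^2j\sum|\beta_k|^2\Big),$$

where the sums run over the block. These remainders add up to $\tilde O(\varepsilon^{3/4})$. Since $\log(\exp X\exp Y)=X+Y+O(|X||Y|)$ and $\varepsilon\alpha_k=\tilde O(\sqrt\varepsilon)$, we obtain

$$|a_n-\tilde a_n|=\tilde O\Big(\varepsilon^{1/4}+\sum_i|\pi_i|\Big). \tag{22}$$

The incomplete block contributes $\tilde O(\sqrt{\varepsilon j})$ to the last sum. For the other blocks, note that $\tilde\xi_k=\xi_k^*+\tilde O(\varepsilon^b)$. Here $\xi^*$ is the shape error of the Kalman filter of (2) without $h'$, started at $\tilde\xi_0$ and driven by $\tilde v,\tilde w$. Therefore

$$\tilde\alpha_{k+1}-\tilde\alpha_k=-\bar\delta_k^\alpha-C_k\bar\delta_k^\xi+C_k\xi_k^*+D_k\tilde w_k+\tilde O(\varepsilon^b\mu_k).$$

The $\bar\delta_k$ are martingale differences, the $\tilde w_k$ are independent, and the $\xi_k^*$ are centered with exponentially decaying correlations. For each of these terms, the squared block sums thus have total expectation $\tilde O(1/\varepsilon)$. There are $O(1/(\varepsilon j))$ blocks. By the Cauchy–Schwarz inequality, the contribution of these terms to $\sum_i|\pi_i|$ has expectation $\tilde O(j^{-1/2})=\tilde O(\varepsilon^{1/8})$.

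Since $b\le1/9$, Markov's inequality and (22) show that w.h.p. $|a_n-\tilde a_n|=\tilde O(\varepsilon^b)$ for all $n\le N$. This closes the induction.

*Change of measure.* The shifts satisfy

$$w_n-\tilde w_n=O(|\Delta_n|),\qquad v_n-\tilde v_n=\tilde O(|\Delta_n|+\varepsilon),\qquad v_n'-\tilde v_n'=\tilde O(\varepsilon^{1/2+b}).$$

So w.h.p. their squares sum to $\tilde O(\varepsilon^{2b})$. Set the shifts to zero after the observation at time $N$, or from the moment when an inductive bound fails or this sum would exceed $\varepsilon^b$. This rule is predictable, and w.h.p. it changes nothing up to time $N$.

Now let $X_k$ be independent standard Gaussian vectors, and let $t_k$ be predictable shifts with $\sum|t_k|^2\le\varepsilon^b$. The sequence $X_k+t_k$ is standard white noise under the density $\exp(-\sum t_k^TX_k-\frac12\sum|t_k|^2)$. The relative entropy of the original measure with respect to this one is at most $\varepsilon^b/2$. By Pinsker's inequality, the shifted noises are within $o(1)$ in total variation of standard white noise.

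The shifted noises can therefore be coupled with the genuine noises of (1) so that they agree w.h.p. This proves (a).

Under this coupling, w.h.p. $\hat x_N$ is within $\tilde O(\sqrt\varepsilon)$ of the true state $x_N$, and $u_N$ is the true input. By Assumption 1, condition 3 then holds at time $N$. Only conditions 1 and 2 can fail, which proves (b). ∎
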